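\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\td}{\tilde d}
\newcommand{\one}{\mathbf 1}
\newcommand{\vc}[1]{\boldsymbol{#1}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{When Do Block Totals Guarantee a Core\\ in Robust Newsvendor Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robust newsvendor games of Doan and Nguyen, the demand distribution is known within each of two or more disjoint blocks of retailers, and the dependence between blocks is unknown. We determine exactly which distributions of the block totals guarantee a non-empty core, however each total is split among the retailers of its block. We assume that demands are bounded, that some block has at least two retailers, and that every such block has a total bounded away from zero. The basic case consists of $n$ retailers who divide a market of fixed size and one outside retailer whose demand rises from a low to a high level with probability $\beta<c/p$, the ratio of cost to price. In this case the core is always non-empty if $\beta\le c/(pn)$. For every larger $\beta<c/p$ it can be empty, and deciding non-emptiness is coNP-complete arbitrarily close to the threshold. For log-concave splits of the fixed market, we find the best threshold that does not depend on $n$.
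\end{abstract}
Keywords: Cooperative games; newsvendor games; robust core; centerpoints; computational complexity.

\section{Introduction}
Retailers who sell the same product can reduce their exposure to demand risk by holding a common stock, provided that they agree on how to divide the profit. Let $\cN$ be a set of $N$ retailers with bounded random demands $\td_i\ge0$, a unit cost $c$ and a unit price $p$, where $0<c<p$. For any vector $\vc x$, write $x(\cS)=\sum_{i\in\cS}x_i$. Under a joint demand distribution $P$, a coalition $\cS$ that orders $y$ units expects to earn
\begin{equation}\label{eq:profit}
v_P(y,\cS)=\E_P\left[p\min\{\td(\cS),y\}-cy\right].
\end{equation}
Doan and Nguyen \cite{DN16} consider retailers who are partitioned into blocks $\cN_1,\ldots,\cN_R$ and know only the demand distribution of each block. The grand coalition chooses an order and gives each retailer a fixed share of the profit, as in Timmer et al. \cite{TBT}. This decision is a \emph{core solution} if no smaller coalition could earn more than its share under any joint distribution consistent with the blocks.

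When $P$ is known, a stable division always exists. Hartman et al. \cite{HDS} establish this for several classes of distributions and M\"uller et al. \cite{MSS} establish it in general. Montrucchio and Scarsini \cite{MS} and Chen and Zhang \cite{CZ} construct core allocations. Chen and Zhang also show that testing a given allocation is NP-hard. Ryz\'ak and \v Cern\'y \cite{RC} study risk-averse retailers with known distributions. For unknown dependence between blocks, Doan and Nguyen \cite{DN16} prove that an individually rational decision always exists, and they give a three-retailer game with an empty core. They also derive necessary conditions on core solutions and an existence test with one constraint for each coalition. According to its abstract, the journal version \cite{DN20} allows overlapping marginals and obtains existence conditions from the structure of worst-case distributions. Our definitions and comparisons refer to \cite{DN16}.

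Our methods are related to the theory of centerpoints. Rado \cite{Rado} shows that every distribution on $\R^{n-1}$ has a point such that each closed half-space containing it has probability at least $1/n$. Greenberg \cite{Greenberg} obtains the corresponding threshold for the core of a voting game. Gr\"unbaum \cite{Grunbaum} proves the dimension-free bound $1/e$ for convex bodies, and Caplin and Nalebuff \cite{CN} prove it for log-concave distributions. Embrechts et al. \cite{ELW} give an inequality for trimmed means in which the trimmed probabilities add up, as they do in our existence condition. We adapt the standard proof of Rado's theorem by Helly's theorem, and the simplex examples that make these bounds sharp. On the computational side, Johnson and Preparata \cite{JP} show that finding a half-space through the origin that contains the most data points is NP-hard. Deng and Papadimitriou \cite{DP} show that core non-emptiness is coNP-hard for graph games; see also Greco et al. \cite{Greco}.

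This paper asks how far the existence theorem of \cite{DN16} can be strengthened from individual rationality to full stability. By Theorem 4 of \cite{DN16}, a core solution must use a worst-case optimal order and give each block a prescribed share. Both requirements depend only on the distributions of the \emph{block totals} $D_r=\td(\cN_r)$. We determine when these distributions also suffice to guarantee that a core solution exists.

\subsection*{Contributions and paper outline}
Sections \ref{sec:det} and \ref{sec:rob} set up the model. We assume that $2\le R<N$ and that every block with at least two retailers has a total bounded away from zero. The results are the following.
\begin{enumerate}
\item[(1)] Section \ref{sec:all} classifies the totals that guarantee a core. If two blocks each have at least two retailers, all totals must be constant. Otherwise, one block has $n\ge2$ retailers and the other blocks are single \emph{outside retailers}. Let $\beta_r$ be the probability that $D_r$ exceeds its minimum. A core is then guaranteed exactly when the outside demands are constant, or
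\[
\beta_1+n(\beta_2+\cdots+\beta_R)\le c/p,
\]
or the mirror image of this inequality holds for downward deviations.
\item[(2)] Section \ref{sec:lc} treats a block with a constant total and a log-concave demand vector, together with outside retailers satisfying $\beta_2+\cdots+\beta_R\le c/p$. We find the largest value of this sum that guarantees a core for every $n$, and we give an explicit core solution up to that value.
\item[(3)] Section \ref{sec:comp} treats a block with a constant total and one outside retailer with two demand levels, the higher of which has probability $\beta<c/p$. Core existence is automatic for $\beta\le c/(pn)$ and coNP-complete as soon as $\beta>c/(pn)$. Unless $\mathrm P=\mathrm{NP}$, the existence test of \cite{DN16} therefore has no polynomial-time replacement, even for two blocks.
\end{enumerate}

\section{Deterministic Newsvendor Games}\label{sec:det}
From now on we divide all profits by $p$ and write $\tau=(p-c)/p$, so that $c/p=1-\tau$. All random variables are bounded, and we enlarge the probability space whenever extra randomness is needed. For a random variable $X$ with quantile function $q_X$, let
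\begin{equation}\label{eq:L}
L(X)=\max_{y\in\R}\left\{\tau y-\E(y-X)^+\right\}=\int_0^\tau q_X(u)\,du .
\end{equation}
This is the usual formula for conditional value-at-risk \cite{RU}. The maximum is attained at every $\tau$-quantile of $X$, that is, at every $y$ with $\Prb(X<y)\le\tau\le\Prb(X\le y)$. The optimal profit of a coalition $\cS$ under $P$ is thus $L_P(\td(\cS))\ge0$, where the subscript indicates the distribution.

The functional $L$ is positively homogeneous and superadditive, and $L(X+\kappa)=L(X)+\tau\kappa$ for constant $\kappa$. Call a random variable $Z$ a \emph{weight} if $0\le Z\le1$ and $\E Z=\tau$. Since $(y-X)^+\ge(y-X)Z$, we have
\begin{equation}\label{eq:weight}
L(X)\le\E[XZ]\qquad\text{for every weight }Z.
\end{equation}
Equality holds for the weight that is $1$ below a $\tau$-quantile of $X$, $0$ above it, and a suitable constant at it. With this weight for $X=\td(\cN)$, the vector $x_i=\E[\td_iZ]$ is the known core allocation of the deterministic game \cite{MS,CZ}. Finally, displaying the dependence on $\tau$, we obtain from \eqref{eq:L} that
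\begin{equation}\label{eq:reflect}
L^{1-\tau}(-X)=L^{\tau}(X)-\E X .
\end{equation}

\section{Robust Newsvendor Games}\label{sec:rob}
Let $P_r$ be the distribution of $(\td_i)_{i\in\cN_r}$, and let $\cP$ be the set of joint distributions with marginals $P_1,\ldots,P_R$. By Lemmas 1 and 2 of \cite{DN16}, the core defined there can be described as follows.

\begin{definition}
A pair $(y,\vc z)$ with $y\ge0$ and $z(\cN)=1$ is a \emph{core solution} if, for every $P\in\cP$, we have $v_P(y,\cN)>0$ and
\begin{equation}\label{eq:core}
z(\cS)\,v_P(y,\cN)\ge L_P(\td(\cS)),\qquad\forall\,\cS\subsetneq\cN .
\end{equation}
\end{definition}

\begin{definition}
A \emph{profile} consists of the block sizes $n_r=|\cN_r|$ and the distributions of the totals $D_r$. A \emph{split} of the profile is a choice of distributions $P_1,\ldots,P_R$ of non-negative demands with these totals. The profile \emph{guarantees a core} if every split has a core solution.
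\end{definition}

Let $m_r$ and $M_r$ be the essential infimum and supremum of $D_r$. The following assumption is in force throughout.

\begin{assumption}\label{as}
We have $2\le R<N$, and $m_r>0$ whenever $n_r\ge2$. The blocks are numbered so that $n_1\ge\cdots\ge n_R$, and we write $n=n_1$.
\end{assumption}

If $R=1$ there is no ambiguity, and if $R=N$ there is nothing to split. Doan and Nguyen require only one positive $m_r$. Our stronger positivity condition holds in their Example 1 and in their numerical experiments.

Fix a $\tau$-quantile $y_r$ of each $D_r$, and put $w_r=L(D_r)$ and $w=\sum_rw_r\ge\tau m_1>0$. Subadditivity of the positive part gives
\begin{equation}\label{eq:wc}
v_P\Big(\sum_ry_r,\cN\Big)\ge\sum_r\left(\tau y_r-\E(y_r-D_r)^+\right)=w,\qquad\forall\,P\in\cP .
\end{equation}
Every coupling of the totals extends to a member of $\cP$, because each block can be drawn conditionally on its total. For comonotone totals the quantile functions add, so $L_P(\td(\cN))=w$. Thus $w$ is the worst-case optimal profit, as in Lemma 4 of \cite{DN16}.

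\begin{definition}
A profile is \emph{neutral} if $L_P(\td(\cN))=w$ for all $P\in\cP$. A \emph{common allocation} of a split is a vector $\vc x$ with $x(\cN)=w$ and $x(\cS)\ge L_P(\td(\cS))$ for all $\cS\subseteq\cN$ and $P\in\cP$.
\end{definition}

Neutrality does not depend on the split. A common allocation satisfies $x(\cN_r)\ge w_r$ for every $r$, and hence $x(\cN_r)=w_r$. The first assertion of part (b) below is contained in Theorem 4 of \cite{DN16}.

\begin{lemma}\label{lem:common}
\begin{itemize}
\item[(a)] If $\vc x$ is a common allocation, then $(\sum_ry_r,\vc x/w)$ is a core solution.
\item[(b)] If $(y,\vc z)$ is a core solution, then $wz_i\ge L(\td_i)$ for all $i$. If the profile is also neutral, then $w\vc z$ is a common allocation.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:wc} and $x(\cS)\ge0$. For (b), condition \eqref{eq:core} implies $z(\cS)\ge0$. Whenever $L_P(\td(\cN))=w$, we have $v_P(y,\cN)\le w$, and so $wz(\cS)\ge L_P(\td(\cS))$ for all $\cS\subseteq\cN$. This applies to comonotone totals, and in the neutral case it applies to every $P\in\cP$.
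\end{proof}

Upward and downward deviations of demand play symmetric roles. Fix $M>\max_rM_r$. The \emph{reflection} of a game replaces $\tau$ by $1-\tau$ and each $\td_i$ by $M-\td_i$. It replaces $D_r$ by $n_rM-D_r$ and $y_r$ by $n_rM-y_r$. By \eqref{eq:reflect}, reflection adds $\sum_{i\in\cS}\big((1-\tau)M-\E\td_i\big)$ to $L_P(\td(\cS))$. This term is additive in $\cS$ and does not depend on $P$. Reflection therefore changes neither neutrality nor the existence of a common allocation.

\section{Existence of Core Solutions}
\subsection{Arbitrary Splits}\label{sec:all}
Let $\beta_r=\Prb(D_r>m_r)$ and $\alpha_r=\Prb(D_r<M_r)$. Together with the block sizes, these probabilities decide whether a core is guaranteed.

\begin{theorem}\label{thm:class}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[(a)] If $n_2\ge2$, the profile guarantees a core if and only if all totals are constant.
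\item[(b)] If $n_2=1$, the profile guarantees a core if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $D_2,\ldots,D_R$ are constant;
\item[(ii)] $\beta_1+n\sum_{r\ge2}\beta_r\le c/p$;
\item[(iii)] $\alpha_1+n\sum_{r\ge2}\alpha_r\le(p-c)/p$.
\end{itemize}
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first produces allocations and explains the factor $n$. Different coalitions can exploit different couplings with the outside retailers, but only $n$ coalitions have to be considered at a time.

\begin{lemma}\label{lem:helly}
Let $n_2=1$, and let $\ell_1,\ldots,\ell_R\ge0$ satisfy
\begin{equation}\label{eq:budget}
\Prb(D_1>\ell_1)+n\sum_{r\ge2}\Prb(D_r>\ell_r)\le1-\tau .
\end{equation}
For every split there is $\vc x\ge0$ such that $x(\cN_r)=\tau\ell_r$ for all $r$, and $x(\cS)\ge L_P(\td(\cS))$ for all $\cS\subseteq\cN$ and $P\in\cP$.
\end{lemma}

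\begin{proof}
The set $\cK=\{\vc x\ge0:x(\cN_r)=\tau\ell_r\text{ for all }r\}$ is compact and convex, and its dimension is at most $n-1$. Each pair $(\cS,P)$ defines the compact convex subset of $\cK$ on which $x(\cS)\ge L_P(\td(\cS))$. By Helly's theorem, a family of compact convex sets in $\R^{n-1}$ has a common point if any $n$ of its members do. It therefore suffices to consider $n$ pairs $(\cS_j,P^j)$, $j=1,\ldots,n$.

Construct demand vectors $\td^{\,1},\ldots,\td^{\,n}$ with distributions $P^1,\ldots,P^n$ that agree on $\cN_1$. To do so, draw the demands $(\td_i)_{i\in\cN_1}$ once, and then draw the outside demands for each $j$ from their conditional distribution under $P^j$. Let $A$ be the event that $\td^{\,j}(\cN_r)\le\ell_r$ for all $j$ and $r$. By \eqref{eq:budget} and the union bound, $\Prb(A)\ge\tau$. Hence $Z=\tau\one_A/\Prb(A)$ is a weight.

Since $\sum_{i\in\cN_1}\E[\td_iZ]\le\tau\ell_1$, there is $\vc x\in\cK$ with $x_i\ge\E[\td_iZ]$ for all $i\in\cN_1$. For an outside retailer $i\in\cN_r$, we have $x_i=\tau\ell_r\ge\E[\td^{\,j}_iZ]$ for every $j$. By \eqref{eq:weight},
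\[
x(\cS_j)\ge\E[\td^{\,j}(\cS_j)Z]\ge L_{P^j}(\td(\cS_j)),\qquad j=1,\ldots,n.\qedhere
\]
\end{proof}

The second lemma restricts the profiles that can guarantee a core. Put $a_r=\Prb(D_r<y_r)$ and $b_r=\Prb(D_r>y_r)$.

\begin{lemma}\label{lem:neutral}
\begin{itemize}
\item[(a)] A profile that guarantees a core is neutral.
\item[(b)] In a neutral profile, $a_sb_r=0$ whenever $s\ne r$. If in addition all $a_r$ vanish, then $y_r=m_r$, $b_r=\beta_r$ and $w_r=\tau m_r$ for all $r$, and $\sum_r\beta_r\le1-\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose a split in which one retailer $i\in\cN_1$ has the constant demand $m_1$ and another has the demand $D_1-m_1$. Let $(y,\vc z)$ be a core solution. Lemma \ref{lem:common}(b) gives $wz_i\ge\tau m_1>0$. Condition \eqref{eq:core} for $\cN\setminus\{i\}$ gives $1-z_i\ge0$ and, for every $P\in\cP$,
\[
L_P(\td(\cN))-\tau m_1\le(1-z_i)\,v_P(y,\cN)\le(1-z_i)\,L_P(\td(\cN)).
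\]
Thus $z_iL_P(\td(\cN))\le\tau m_1\le z_iw$. Together with \eqref{eq:wc}, this proves neutrality.

(b) Suppose that $a_sb_r>0$ for some $s\ne r$, and let the blocks be independent. With positive probability, the numbers $y_k-D_k$, $k=1,\ldots,R$, include a positive one and a negative one. The inequality in \eqref{eq:wc} is then strict, contrary to neutrality.

If $a_r=0$, then $D_r\ge y_r$ and $\Prb(D_r=y_r)\ge\tau$, which gives the three identities. Couple the totals so that the union of the events $\{D_r>m_r\}$ has probability $\min\{1,\sum_r\beta_r\}$. For instance, take these events to be consecutive arcs of a circle of length one. If $\sum_r\beta_r>1-\tau$, the non-negative variable $\td(\cN)-\sum_rm_r$ vanishes with probability less than $\tau$. By \eqref{eq:L}, we then have $L_P(\td(\cN))>\tau\sum_rm_r=w$, again contrary to neutrality.
\end{proof}

The third lemma bounds the gain from a small perturbation of demand.

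\begin{lemma}\label{lem:first}
Let $U$ and $X$ be random variables, $y$ a $\tau$-quantile of $U$, and $\kappa\in\R$. As $t\downarrow0$,
\[
L(U+tX)\ge L(U)+t\Psi(\kappa)-o(t),
\]
where $\Psi(\kappa)=\tau\kappa-\E\left[(\kappa-X)\one_{\{U<y\}}\right]-\E\left[(\kappa-X)^+\one_{\{U=y\}}\right]$.
\end{lemma}

\begin{proof}
Using the order $y+t\kappa$ in \eqref{eq:L}, we obtain
\[
\frac{L(U+tX)-L(U)}{t}\ge\tau\kappa-\E\left[\frac{\big(y-U+t(\kappa-X)\big)^+-(y-U)^+}{t}\right].
\]
The quotient inside the expectation is bounded in absolute value by $|\kappa-X|$. It converges to $\kappa-X$ on $\{U<y\}$, to $(\kappa-X)^+$ on $\{U=y\}$, and to $0$ on $\{U>y\}$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Sufficiency.} By Lemma \ref{lem:common}(a), it is enough to find a common allocation for each split. Suppose that $D_2,\ldots,D_R$ are constant, and that either $n_2=1$ or $D_1$ is constant. Take a weight $Z$ that is a function of $D_1$ and satisfies $\E[D_1Z]=w_1$. Then $x_i=\E[\td_iZ]$ does not depend on $P$, and $\vc x$ is a common allocation by \eqref{eq:weight}. This covers (a) and (b)(i). Under (b)(ii), each $\beta_r$ is at most $1-\tau$, so $w_r=\tau m_r$. Lemma \ref{lem:helly} with $\ell_r=m_r$ then gives a common allocation. Reflection turns (b)(iii) into (b)(ii).

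\medskip\noindent
\emph{Necessity.} Suppose that the profile guarantees a core and that the stated conditions fail. The profile is neutral by Lemma \ref{lem:neutral}(a). Consider demands of the form
\begin{equation}\label{eq:split}
\td_i=D_r/n_r+t\xi_i,\qquad i\in\cN_r,
\end{equation}
where the random perturbations satisfy $\xi(\cN_r)=0$ for every $r$. By Assumption \ref{as}, these demands are non-negative for small $t>0$. By Lemma \ref{lem:common}(b), they then have a common allocation $\vc x$. Writing $\delta_i=x_i-w_r/n_r$ for $i\in\cN_r$, we have
\begin{equation}\label{eq:delta}
\delta(\cN_r)=0\ \text{ for all }r,\qquad\delta_i\ge0\ \text{ whenever }\xi_i\equiv0 .
\end{equation}
Below we use only neutrality, the failure of the stated conditions, and the existence of common allocations for demands \eqref{eq:split} with small $t$. Reflection preserves all three properties, so we may reflect when convenient.

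\medskip\noindent
\emph{Case 1: $n_2\ge2$.} Some total $D_r$ is not constant. After exchanging the first two blocks and reflecting if necessary, we may assume that $r\ne2$ and $b:=b_r>0$. Choose distinct $i,i'\in\cN_1$ and distinct $j,j'\in\cN_2$. Set $\xi_i=-\xi_{i'}=\chi$ and $\xi_j=-\xi_{j'}=\zeta$, where each of $\chi$ and $\zeta$ is uniform on $[-1,1]$ and independent of the total of its block. All other perturbations are zero. If $r=1$, put $U=D_1/n_1$, $y=y_1/n_1$ and $\cT=\emptyset$. Otherwise put $U=D_r$, $y=y_r$ and $\cT=\cN_r$.

Couple the blocks as follows. Let the blocks other than $\cN_2$ be independent, let $D_2$ be independent of them, and set
\[
\zeta=\begin{cases}b-(1-b)\chi,&U\le y,\\ b-1+b\chi,&U>y.\end{cases}
\]
The two branches have probabilities $1-b$ and $b$. They are uniform on $[2b-1,1]$ and $[-1,2b-1]$ respectively, so $\zeta$ has the required distribution. Conditionally on $U\le y$, the sum $X=\chi+\zeta$ equals $b(1+\chi)$ and is uniform on $[0,2b]$. Hence, for small $\kappa>0$,
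\[
\Psi(\kappa)\ge\tau\kappa-\E\left[(\kappa-X)^+\one_{\{U\le y\}}\right]=\tau\kappa-\frac{(1-b)\kappa^2}{4b}>0 .
\]
The demand of $\{i,j\}\cup\cT$ is $U+tX+D_2/n_2$, with the further term $D_1/n_1$ if $r\ne1$. Superadditivity, $\delta(\cT)=0$ and Lemma \ref{lem:first} now give
\[
\delta_i+\delta_j\ge L(U+tX)-L(U)>0
\]
for small $t$. The same construction applied to $-\chi$ and $-\zeta$ is another coupling of the same split, and it gives $\delta_{i'}+\delta_{j'}>0$. This is impossible, because \eqref{eq:delta} implies $\delta_i+\delta_{i'}\le0$ and $\delta_j+\delta_{j'}\le0$.

\medskip
In the remaining cases $n_2=1$. Since (i) fails, we can fix $r\ge2$ with $a_r+b_r>0$.

\medskip\noindent
\emph{Case 2: $a_r>0$ and $b_r>0$.} Let $E$ be an event of probability $\pi=\min\{a_r,b_r\}$, independent of $D_1$. For distinct $i,i'\in\cN_1$, set $\xi_i=-\xi_{i'}=\one_E$, and let all other perturbations be zero. We apply Lemma \ref{lem:first} with $U=D_r$ and $y=y_r$. A coupling with $E\subseteq\{D_r<y_r\}$ gives $\Psi(0)=\pi$ for $X=\xi_i$. A coupling with $E\subseteq\{D_r>y_r\}$ gives $\Psi(0)=0$ for $X=\xi_{i'}$. By superadditivity, the constraints of $\{i\}\cup\cN_r$ and $\{i'\}\cup\cN_r$ yield $\delta_i+\delta_{i'}\ge t\pi-o(t)$. For small $t$, this contradicts \eqref{eq:delta}.

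\medskip\noindent
\emph{Case 3: exactly one of $a_r$ and $b_r$ is positive.} After reflection, we may assume that $a_r=0<b_r$. By Lemma \ref{lem:neutral}(b), all $a_s$ vanish, and $\beta_1+\beta\le1-\tau$ for $\beta=\sum_{s\ge2}\beta_s$. Put $\pi=\min\{\beta,(1-\beta_1)/n\}$. Since (ii) fails and $\tau>0$,
\begin{equation}\label{eq:over}
\beta_1+n\pi>1-\tau .
\end{equation}
Choose disjoint events $E_i\subseteq\{D_1=m_1\}$, $i\in\cN_1$, each of probability $\pi$. Let $E$ be their union, and set $\xi_i=n\one_{E_i}-\one_E$.

Fix $i\in\cN_1$. Couple the outside retailers so that the events $\{D_s>m_s\}$, $s\ge2$, are disjoint and their union $B$ contains $E_i$. This is possible because $\pi\le\beta\le1$. The demand of $\cN\setminus\{i\}$ is $U+tX$, where
\[
U=(1-1/n)D_1+\sum_{s\ge2}D_s,\qquad X=-\xi_i .
\]
We have $U\ge y:=(1-1/n)m_1+\sum_{s\ge2}m_s$. Equality holds exactly on $\{D_1=m_1\}\setminus B$, which has probability at least $1-\beta_1-\beta\ge\tau$. Thus $y$ is a $\tau$-quantile of $U$, and $L(U)=\tau y=w-w_1/n$. On $\{U=y\}$ we have $X=\one_E$. By \eqref{eq:over},
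\[
\Psi(1)=\tau-\Prb(\{U=y\}\setminus E)\ge\tau-(1-\beta_1-n\pi)>0 .
\]
For small $t$, Lemma \ref{lem:first} gives $x(\cN\setminus\{i\})>w-w_1/n$, that is, $\delta_i<0$. This holds for every $i\in\cN_1$, which contradicts $\delta(\cN_1)=0$.
\end{proof}

In particular, no profile satisfying Assumption \ref{as} guarantees a core if one of its outside retailers has a continuous demand distribution. The empty core in Example 1 of \cite{DN16} is an instance of this.

Although exact guarantees require atoms, an approximate guarantee does not. The least core problem of \cite{DN16} minimizes, over the decisions $(y,\vc z)$, the largest excess $L_P(\td(\cS))/v_P(y,\cN)-z(\cS)$ over $P\in\cP$ and $\cS\subsetneq\cN$.

\begin{corollary}
Let Assumption \ref{as} hold with $n_2=1$. If \eqref{eq:budget} holds with $\ell_r=(1+\epsilon)m_r$ for some $\epsilon\ge0$, then every split has least core value at most $\epsilon$.
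\end{corollary}

\begin{proof}
Take $\vc x$ from Lemma \ref{lem:helly}. Since $w_r\ge\tau m_r$, we have $0<x(\cN)\le(1+\epsilon)w$. Let $y=\sum_ry_r$ and $\vc z=\vc x/x(\cN)$. By \eqref{eq:wc}, each excess is at most $x(\cS)/w-z(\cS)\le\epsilon z(\cS)\le\epsilon$.
\end{proof}

\subsection{Log-Concave Splits of a Fixed Market}\label{sec:lc}
Now let $n_2=1$ and let $D_1$ be constant. The first block then divides a market of fixed size, as it does in Example 1 of \cite{DN16}. Put $\beta=\sum_{r\ge2}\beta_r$. Condition (ii) becomes $\beta\le c/(pn)$, which is restrictive in a large market. We show that the dependence on $n$ disappears if the split is log-concave.

The distribution $P_1$ is \emph{log-concave} if $P_1(\lambda A+(1-\lambda)B)\ge P_1(A)^\lambda P_1(B)^{1-\lambda}$ for all closed convex sets $A,B$ and all $\lambda\in(0,1)$. Examples are the distributions with a log-concave density on an affine subspace \cite{Prekopa}, such as the uniform distribution on a simplex. Define
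\[
\Phi(b)=(b+\tau)\ln(b+\tau)-b\ln b,\qquad0\le b\le1-\tau,
\]
with $0\ln0=0$. This function is continuous and strictly increasing, and $\Phi(0)<0<\Phi(1-\tau)$. Let $\beta^*$ be its zero.

\begin{theorem}\label{thm:lc}
Let Assumption \ref{as} hold with $n_2=1$. Fix the constant value of $D_1$, and fix outside demand distributions with $\beta\le c/p$.
\begin{itemize}
\item[(a)] If $\beta\le\beta^*$, the core is non-empty for every $n$ and every log-concave $P_1$. A core solution orders $\sum_rm_r$ and uses shares proportional to $\E\td_i$ for $i\in\cN_1$ and to $m_r$ for the outside retailer of block $r$.
\item[(b)] If $\beta>\beta^*$, then for every sufficiently large $n$ there is a split with an empty core in which $P_1$ is uniform on a simplex.
\end{itemize}
\end{theorem}

The next lemma shows that the most a coalition can gain from the outside retailers is the removal of its lowest demands.

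\begin{lemma}\label{lem:trim}
Let $0\le b\le1-\tau$, and let $X$ and $W$ be random variables with $W\ge0$ and $\Prb(W>0)\le b$. Then
\[
L(X+W)\le\int_b^{b+\tau}q_X(u)\,du .
\]
Equality holds if $0\le X\le1$, $X=q_X(V)$ with $V$ uniform on $(0,1)$, and $W=\one_{\{V\le b\}}$.
\end{lemma}

\begin{proof}
Write $X=q_X(V)$ with $V$ uniform on $(0,1)$. The function $s\mapsto\Prb(W=0,V\le s)$ is continuous, vanishes at $0$, and is at least $\tau$ at $b+\tau$. Hence $A=\{W=0,V\le s\}$ has probability $\tau$ for some $s\le b+\tau$. By \eqref{eq:weight},
\[
L(X+W)\le\E[X\one_A]=\int_0^{b+\tau}q_X(u)\,\Prb(A\mid V=u)\,du .
\]
The conditional probability lies in $[0,1]$ and integrates to $\tau$. Since $q_X$ is non-decreasing, the bound follows. Under the additional hypotheses, $X+W\ge1$ on $\{V\le b\}$ and $X+W=X\le1$ elsewhere. Thus $q_{X+W}(u)=q_X(b+u)$ for almost all $u<1-b$, and equality follows from \eqref{eq:L}.
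\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
Since $\beta\le1-\tau$, we may take $y_r=m_r$, and we have $w_r=\tau m_r$ for all $r$. Lemma \ref{lem:trim} with the constant $X=\sum_rm_r$ and $W=\sum_r(D_r-m_r)$, together with \eqref{eq:wc}, shows that the profile is neutral.

(a) Let $x_i=\tau\E\td_i$ on $\cN_1$, and let $x_i=\tau m_r$ for the outside retailer of block $r$. Then $x(\cN)=w$. Fix $\cS$ and $P$. Put $X=\td(\cS\cap\cN_1)$, and let $W$ be the sum of $D_r-m_r$ over the outside retailers in $\cS$. By Lemma \ref{lem:trim} with $b=\beta^*$, the inequality $L_P(\td(\cS))\le x(\cS)$ follows once we show that
\begin{equation}\label{eq:lc}
\int_0^1q_X(u)k(u)\,du\le0,\qquad\text{where }k=\one_{[\beta^*,\beta^*+\tau]}-\tau .
\end{equation}
Log-concavity of $P_1$, applied to parallel half-spaces, shows that the distribution function $F$ of $X$ is log-concave. The function $\varphi(s)=q_X(e^s)$, $s<0$, is therefore convex, since its epigraph is $\{(s,x):s<0,\ s\le\ln F(x)\}$. Let $\psi$ be the affine function that agrees with $\varphi$ at $\ln\beta^*$ and $\ln(\beta^*+\tau)$. Then $\varphi\le\psi$ between these points and $\varphi\ge\psi$ elsewhere, so
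\[
\int_0^1q_X(u)k(u)\,du\le\int_0^1\psi(\ln u)k(u)\,du .
\]
The right-hand side is zero, because $\int_0^1k(u)\,du=0$ and $\int_0^1k(u)\ln u\,du=\Phi(\beta^*)=0$. This proves \eqref{eq:lc}. Hence $\vc x$ is a common allocation, and Lemma \ref{lem:common}(a) applies.

(b) Let $\vc\sigma$ be uniform on the unit simplex $\{\vc\sigma\in\R^n_+:\sum_i\sigma_i=1\}$, and use the demands \eqref{eq:split} with $\xi_i=\sigma_i-1/n$ on $\cN_1$. Fix $i\in\cN_1$, and put $X=-\xi_i$ and $\lambda=1/(n-1)$. Since $\Prb(1-\sigma_i\le u)=u^{n-1}$, we have $q_X(u)=u^\lambda-1/(1+\lambda)$. Write $X=q_X(V)$ with $V$ uniform. Couple the outside retailers so that the events $\{D_r>m_r\}$ partition $\{V\le\beta\}$. With $U$ and $y$ as in Case 3 above, we have $U\ge y$ and $\{U=y\}=\{V>\beta\}$. For $\kappa=q_X(\beta+\tau)$,
\[
\Psi(\kappa)=\int_\beta^{\beta+\tau}q_X(u)\,du=\frac{(\beta+\tau)^{1+\lambda}-\beta^{1+\lambda}-\tau}{1+\lambda}.
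\]
The numerator vanishes at $\lambda=0$, where its derivative is $\Phi(\beta)>0$. Thus $\Psi(\kappa)>0$ for all large $n$. For such $n$ and small $t$, Lemma \ref{lem:first} shows that a common allocation would satisfy $x_i<w_1/n$ for every $i\in\cN_1$. This contradicts $x(\cN_1)=w_1$. By neutrality and Lemma \ref{lem:common}(b), the core is empty.
\end{proof}

The experiments in \cite{DN16} use $p=1.5$ and $c=1$, and one of their settings has blocks of sizes $9$ and $1$. For a fixed market with these parameters, the threshold for arbitrary splits is $2/27\approx0.074$, whereas $\beta^*\approx0.214$. As $\tau\to0$, the two thresholds tend to Rado's constant $1/n$ and Gr\"unbaum's constant $1/e$.

\section{Complexity of Deciding Core Existence}\label{sec:comp}
When the totals do not guarantee a core, one can still test the split at hand. The test in \cite{DN16} is a linear program with exponentially many constraints. We show that the problem is already hard just beyond the threshold of Theorem \ref{thm:class}.

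Fix rational $0<c<p$. Let $\beta(n)\in[0,c/p)$ be rational and computable in time polynomial in $n$. An instance of $\textsc{Core}(\beta)$ consists of an integer $n\ge2$ and a distribution $P_1$ on the unit simplex of $\R^n$, given as a finite list of rational points and probabilities. The game has the block $\cN_1=\{1,\ldots,n\}$ with distribution $P_1$ and one outside retailer. The outside demand is $2$ with probability $\beta(n)$ and $1$ otherwise. The question is whether the core is non-empty.

\begin{theorem}\label{thm:hard}
Every instance of $\textsc{Core}(\beta)$ with $\beta(n)\le c/(pn)$ has a non-empty core. If $c/(pn)<\beta(n)<c/p$ for all sufficiently large $n$, then $\textsc{Core}(\beta)$ is coNP-complete.
\end{theorem}

The hard range includes every fixed rational probability in $(0,c/p)$, and it also includes $c/(pn)+2^{-n}$ for large $n$. We first eliminate the outside retailer. Write $\beta=\beta(n)$ and define
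\[
g(\cS)=\int_\beta^{\beta+\tau}q_{\td(\cS)}(u)\,du,\qquad\cS\subseteq\cN_1 .
\]

\begin{lemma}\label{lem:reduced}
An instance of $\textsc{Core}(\beta)$ has a non-empty core if and only if there is $\vc x\in\R^n$ with
\begin{equation}\label{eq:reduced}
x(\cN_1)=\tau,\qquad x(\cS)\ge g(\cS),\quad\forall\,\cS\subseteq\cN_1 .
\end{equation}
\end{lemma}

\begin{proof}
The profile is neutral because $D_1=1$. By Lemma \ref{lem:common}, the core is non-empty exactly when a common allocation exists. Such an allocation gives $w_1=w_2=\tau$ to the two blocks. By Lemma \ref{lem:trim}, the largest profit that $\cS\subseteq\cN_1$ can earn together with the outside retailer, over all $P\in\cP$, is $\tau+g(\cS)$. The constraints of these coalitions are thus the inequalities in \eqref{eq:reduced}. They imply the remaining constraints, since $g(\cS)\ge L(\td(\cS))$.
\end{proof}

\begin{example}
Let $p=1.5$, $c=1$ and $n=2$, so that $\tau=c/(pn)=1/3$. For $1/3<\beta\le1/2$, let $P_1$ give probability $\beta$ to each of $(1,0)$ and $(0,1)$, and the remaining probability to $(1/2,1/2)$. Then $g(\{1\})=g(\{2\})=\beta-1/6$. These two values sum to more than $\tau$, so the core is empty.
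\end{example}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The first statement is a case of Theorem \ref{thm:class}(b)(ii).

\medskip\noindent
\emph{Membership in coNP.} Each $g(\cS)$ can be computed in polynomial time by sorting the values of $\td(\cS)$. If \eqref{eq:reduced} is infeasible, Helly's theorem gives at most $n$ coalitions whose inequalities are inconsistent with $x(\cN_1)=\tau$. Linear programming verifies this certificate in polynomial time.

\medskip\noindent
\emph{The reduction.} Take a 3-CNF formula with $K\ge1$ clauses, and name its variables $4,\ldots,n$. After adding unused variables, we may assume that $(1-\tau)/n<\beta<1-\tau$. Let $\vc e_1,\ldots,\vc e_n$ be the unit vectors of $\R^n$. Define $n-1$ vectors and $n-1$ coalitions by
\[
\begin{array}{ll}
\vc f^2=\vc e_1-\vc e_3,&\cB_2=\{1,2\},\\
\vc f^3=\vc e_1-\vc e_2,&\cB_3=\{1,3\},\\
\vc f^j=\vc e_j+\vc e_1-\vc e_2-\vc e_3,\qquad&\cB_j=\{j\},\qquad j=4,\ldots,n .
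\end{array}
\]
Then $f^j(\cB_l)$ equals $1$ if $j=l$ and $0$ otherwise. For clause $k$, define
\[
\vc h^k=\sum_{j\text{ unnegated in clause }k}(\vc e_j-\vc e_2)+\sum_{j\text{ negated in clause }k}(\vc e_1-\vc e_j).
\]
All these vectors have coordinate sum zero and entries of absolute value at most $3$.

Call $\cS\subseteq\cN_1$ \emph{good} if all the numbers $f^j(\cS)$ and $h^k(\cS)$ are positive. All $f^j(\cS)$ are positive exactly when $\cS\cap\{1,2,3\}=\{1\}$. For such $\cS$, the number $h^k(\cS)$ counts the true literals of clause $k$ when precisely the variables in $\cS$ are true. Hence a good coalition exists if and only if the formula is satisfiable.

Put $\rho=1-\tau-\beta>0$. The hypothesis $n\beta>1-\tau$ is equivalent to $\beta>\rho/(n-1)$. We can therefore set
\[
\eta=\min\left\{\tau,\ \frac{\rho}{n+K-2},\ \frac1K\Big(\beta-\frac{\rho}{n-1}\Big)\right\}>0,\qquad\theta=\frac{\rho-(K-1)\eta}{n-1}.
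\]
These numbers have polynomial bit length and satisfy
\begin{equation}\label{eq:masses}
\theta\ge\eta,\qquad\theta+K\eta\le\beta,\qquad(n-1)\theta+K\eta=\rho+\eta\le1 .
\end{equation}
Let $\vc\xi$ equal each $\vc f^j$ with probability $\theta$, each $\vc h^k$ with probability $\eta$, and $\vc0$ with the remaining probability. Repeated vectors are counted with multiplicity. The demands $\td_i=1/n+\xi_i/(3n)$ lie in the unit simplex and define our instance. Substituting $x_i=\tau/n+\delta_i/(3n)$ turns \eqref{eq:reduced} into
\begin{equation}\label{eq:centered}
\delta(\cN_1)=0,\qquad\delta(\cS)\ge\hat g(\cS):=\int_\beta^{1-\rho}q_{\xi(\cS)}(u)\,du,\quad\forall\,\cS\subseteq\cN_1 .
\end{equation}

\medskip\noindent
\emph{Unsatisfiable formulas.} No coalition is good. For every $\cS$, one of the vectors $\vc f^j$ or $\vc h^k$ therefore has a non-positive sum over $\cS$. By \eqref{eq:masses}, $\Prb(\xi(\cS)>0)\le\rho$, and so $\hat g(\cS)\le0$. Thus $\vc\delta=\vc0$ solves \eqref{eq:centered}, and the core is non-empty.

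\medskip\noindent
\emph{Satisfiable formulas.} Let $\cT$ be good. Then $\xi(\cT)$ is non-negative, and it is positive with probability $\rho+\eta>\rho$. Hence $\hat g(\cT)>0$. Suppose that $\vc\delta$ solves \eqref{eq:centered}. For $j=2,\ldots,n$, the variable $\xi(\cN_1\setminus\cB_j)=-\xi(\cB_j)$ can be negative only at $\vc f^j$ and at the clause vectors. These have total probability $\theta+K\eta\le\beta$. Thus $\hat g(\cN_1\setminus\cB_j)\ge0$, which gives $\delta(\cB_j)\le0$. Since $\cT\cap\{1,2,3\}=\{1\}$,
\[
\delta(\cT)=\delta(\cT)+\delta(\cN_1)=\sum_{j=2}^n\delta(\cB_j)+\sum_{j\in\cT,\,j\ge4}\delta(\cB_j)\le0<\hat g(\cT).
\]
This contradicts \eqref{eq:centered}, so the core is empty.

The core is therefore non-empty exactly when the formula is unsatisfiable, which proves coNP-hardness.
\end{proof}

In these games the order $y=2$ is optimal for the grand coalition under every $P\in\cP$, and its profit does not depend on $P$. The best profit of any single coalition is found by sorting. The difficulty lies in finding one division that is stable under all couplings at once.

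\section{Conclusion}
Under Assumption \ref{as}, we have determined which block totals guarantee a core in a robust newsvendor game. Apart from cases with constant demands, a guarantee requires a single block of several retailers and rare deviations that all go in one direction. For a fixed market of $n$ retailers and an outside retailer with upward deviations, the threshold is $c/(pn)$, and deciding core existence is coNP-complete immediately above it. Log-concave splits of the market admit the threshold $\beta^*$, which does not depend on $n$. Two questions remain open. Lemma \ref{lem:helly} does not give a polynomial-time method for finding a core solution below the threshold. We also have not classified the profiles in which a block of several retailers can have a total arbitrarily close to zero.

\end{document}
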